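# A One-Inequality Proof of the Hadamard Lower Bound for Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

A boosting algorithm collects columns of a game matrix in order to approach the value of the whole game. Nie, Warmuth, Vishwanathan and Zhang (2013) showed that in a game built from an $n\times n$ Hadamard matrix, any $t\le n/2$ columns fall short of this value by at least $1/\sqrt{2t}$. We prove their theorem with a single application of the Cauchy–Schwarz inequality. Adding the $t$ chosen columns and subtracting $t$ others gives a distribution on the examples that is hard for all the chosen columns at once. We also note that for Sylvester's Hadamard matrices, a classical construction shows that the constant in the theorem cannot be improved.

## 1. Boosting and the value gap

In the game view of boosting (Freund and Schapire, 1997), the rows of a matrix $\mathbf U$ are examples and its columns are hypotheses. The *edge* of a column $\mathbf u$ under a distribution $\mathbf d$ on the rows is $\mathbf d^\top\mathbf u$. The *margins* of a distribution $\mathbf w$ on the columns are the entries of $\mathbf U\mathbf w$. The value of the game is

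$$\mathrm{val}(\mathbf U)=\min_{\mathbf d}\max_{\mathbf w}\ \mathbf d^\top\mathbf U\mathbf w. \tag{1}$$

Directly from (1), the value is at most the largest edge under any one $\mathbf d$, and at least the smallest margin of any one $\mathbf w$.

After $t$ iterations an algorithm holds a sub-matrix $\mathbf U_t$ of $t$ columns. However it selects them, it misses the value of $\mathbf U$ by at least the *gap*

$$\mathrm{val}(\mathbf U)-\max_{\mathbf U_t}\mathrm{val}(\mathbf U_t).$$

For $\pm1$ matrices with $n$ rows, known algorithms show that the gap is $O(\sqrt{(\log n)/t})$ (Freund and Schapire, 1997; Rätsch and Warmuth, 2005). Random matrices attain this order when $\log n\le t\le n^\alpha$ with fixed $\alpha<\frac12$ (Klein and Young, 1999). Nie et al. (2013), adapting an argument of Ben-Tal et al. (2001), used Hadamard matrices to obtain a lower bound that lacks the logarithm but holds for $t$ up to half the number of columns.

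Their proof takes the side of the column player: it bounds the Euclidean norm of the margin vector of every sparse $\mathbf w$. The Hadamard lower bound for the approximate Carathéodory problem also goes through the Euclidean norm (Mirrokni et al., 2017, Theorem 4.3, as corrected by Combettes and Pokutta, 2023, Theorem 8.1). We take the side of the row player and write down one distribution $\mathbf d$.

The tools are standard. Answering each sparse support with a strategy of the opponent is also the approach of the random matrix bounds of Klein and Young and of Mirrokni et al. Our one estimate is the step used in the usual proof of Lindsey's lemma (see Jukna, 2001). What we add is the choice of $\mathbf d$, which balances the chosen columns against equally many unchosen ones.

## 2. A hard distribution for Hadamard matrices

Let $\mathbf H$ be an $n\times n$ Hadamard matrix whose first row is all ones. Thus its entries are $\pm1$ and $\mathbf H^\top\mathbf H=\mathbf H\mathbf H^\top=n\mathbf I$. Deleting the first row leaves a matrix $\hat{\mathbf H}$, whose rows we still number $2,\dots,n$. In the game each row appears with both signs, and as in Nie et al. (2013) we write

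$$\mathrm{val}_D(\mathbf A)=\mathrm{val}\left(\begin{bmatrix}\mathbf A\\-\mathbf A\end{bmatrix}\right).$$

**Theorem** (Nie et al., 2013) *If $1\le t\le \frac n2$, then every sub-matrix $\hat{\mathbf H}_t$ of $t$ columns of $\hat{\mathbf H}$ satisfies*

$$\mathrm{val}_D(\hat{\mathbf H})-\mathrm{val}_D(\hat{\mathbf H}_t)\ \ge\ \frac1{\sqrt{2t}}.$$

**Proof** The rows of $\hat{\mathbf H}$ are orthogonal to the all-ones row, so the uniform $\mathbf w$ shows $\mathrm{val}_D(\hat{\mathbf H})\ge0$.

Let $\mathbf y$ be the sum of the $t$ chosen columns of $\mathbf H$ minus the sum of any $t$ others. Then $y_1=0$. Since the columns are orthogonal, $\mathbf y^\top\mathbf h=n$ for each chosen column $\mathbf h$, and

$$\|\mathbf y\|_1\le\sqrt n\,\|\mathbf y\|_2=n\sqrt{2t}.$$

For each $r\ge 2$, put weight $|y_r|/\|\mathbf y\|_1$ on the copy of row $r$ whose sign is opposite to that of $y_r$. As $y_1=0$, this is a distribution, and under it each chosen column has edge $-\mathbf y^\top\mathbf h/\|\mathbf y\|_1\le-1/\sqrt{2t}$. ■

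For comparison, the earlier proof first rewrites $-\mathrm{val}_D(\hat{\mathbf H}_t)$ as $\min_{\mathbf w}\|\hat{\mathbf H}_t\mathbf w\|_\infty$ and computes the Gram matrix of the truncated columns, which are no longer orthogonal. It then makes three estimates. It passes from the maximum norm to the Euclidean norm, minimizes a quadratic form over the simplex, and uses $t\le n/2$ to absorb the error term left by the deleted row.

That proof is short too, and both rest on orthogonality. The one above, however, keeps only a single comparison of norms. There is nothing to minimize, because all chosen columns have the same edge. There is no error term, because the deleted row cancels. The range and the constant also get a common explanation: $\mathbf y$ is made of $2t$ distinct columns.

The calculation of Nie et al. passes through the finer bound $\sqrt{(n-t)/((n-1)t)}$, and the same construction recovers it for all $1\le t<n$. Instead of subtracting $t$ unchosen columns, subtract all $n-t$ of them, each with coefficient $t/(n-t)$. Again $y_1=0$ and $\mathbf y^\top\mathbf h=n$, and now

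$$\|\mathbf y\|_1\le\sqrt{n-1}\,\|\mathbf y\|_2=n\sqrt{\frac{(n-1)t}{n-t}}.$$

We close by asking whether the theorem could be stronger. Nothing below is needed for its proof. *Sylvester's matrix* of order $n=2^k$ has entries $(-1)^{\mathbf a\cdot\mathbf x}$ for $\mathbf a,\mathbf x\in\mathbb F_2^k$. The following choice of columns is the partial spread construction of Dillon (1974), restated for the game.

**Proposition** *Let $\mathbf H$ be Sylvester's matrix of order $n=q^2$, where $q\ge2$ is a power of two. Let $t=s(q-1)$ for an integer $1\le s\le q/2$. Then*

$$\mathrm{val}_D(\hat{\mathbf H})-\max_{\hat{\mathbf H}_t}\mathrm{val}_D(\hat{\mathbf H}_t)\ \le\ \frac{q-s}{t}\ \le\ \frac1s.$$

**Proof** The uniform $\mathbf d$ gives every column edge zero, so $\mathrm{val}_D(\hat{\mathbf H})\le0$.

Identify $\mathbb F_2^k$ with the additive group of the plane $\mathbb F_q^2$. The columns of $\hat{\mathbf H}$ are then the points of the plane, and the rows are its nontrivial characters. Choose the $t$ nonzero points on $s$ lines through the origin. A character sums to $q-1$ over the nonzero points of such a line if it is trivial on the line, and to $-1$ otherwise. A nontrivial character is trivial on at most one of the lines, since any two span the plane. Hence every row of $\hat{\mathbf H}_t$ sums to $q-s$ or to $-s$. As $s\le q-s$, the uniform $\mathbf w$ on the chosen columns shows $\mathrm{val}_D(\hat{\mathbf H}_t)\ge-(q-s)/t$. ■

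For $s=q/2$ we have $t<n/2$, and the gap is at most

$$\frac1{q-1}=\sqrt{\frac q{q-1}}\cdot\frac1{\sqrt{2t}}.$$

Letting $q$ grow shows that the theorem becomes false if its bound is multiplied by any constant greater than one.

Conjecture 1 of Nie et al. (2013) proposes a gap of at least $c'\sqrt{(\log n)/t}$ for all large $n$ and all $\log n\le t\le cn$, with fixed $c,c'\in(0,1)$. Given $c$, fix a power of two $K\ge 1/c$ and take $s=q/K$. For large $q$, the number $t=q(q-1)/K$ lies in the conjectured range, while the gap is at most $1/s\le\sqrt{K/t}$. So the conjecture fails for Sylvester's matrices. We make no claim about it for other families of Hadamard matrices.

## References

A. Ben-Tal, T. Margalit, and A. Nemirovski. The ordered subsets mirror descent optimization method with applications to tomography. *SIAM Journal on Optimization*, 12(1):79–108, 2001.

C. W. Combettes and S. Pokutta. Revisiting the approximate Carathéodory problem via the Frank-Wolfe algorithm. *Mathematical Programming*, 197, 2023. Theorem numbering follows arXiv:1911.04415.

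J. F. Dillon. *Elementary Hadamard Difference Sets*. PhD thesis, University of Maryland, 1974.

Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55(1):119–139, 1997.

S. Jukna. *Extremal Combinatorics: With Applications in Computer Science*. Springer, 2001.

P. Klein and N. Young. On the number of iterations for Dantzig-Wolfe optimization and packing-covering approximation algorithms. In *Proc. 7th IPCO Conference*, pages 320–327. Springer, 1999.

V. Mirrokni, R. Paes Leme, A. Vladu, and S. C. Wong. Tight bounds for approximate Carathéodory and beyond. In *Proc. International Conference on Machine Learning*, 2017. Theorem numbering follows arXiv:1512.08602.

J. Nie, M. K. Warmuth, S. V. N. Vishwanathan, and X. Zhang. Open problem: Lower bounds for boosting with Hadamard matrices. In *Proc. 26th Annual Conference on Learning Theory*, PMLR 30:1076–1079, 2013.

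G. Rätsch and M. K. Warmuth. Efficient margin maximizing with boosting. *Journal of Machine Learning Research*, 6:2131–2152, 2005.
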